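\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator{\Co}{Co}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The Optimal Uniform Ultimate Bound for Continuous Collision-free Containment Control of Fully Actuated Multi-agent Systems Under Unbounded FDI Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collision avoidance limits how accurately followers can reach the region spanned by their leaders, and existing safe defenses against false data injection (FDI) assert only that the containment error is bounded. This paper determines the best bound. We consider $N$ heterogeneous, fully actuated linear followers with unconstrained inputs and strictly safe initial states, and leaders with bounded Lipschitz trajectories. First, a distributed controller is designed for digraphs in which every follower is reachable from a leader. It uses short-range sensing and a common clock, but no knowledge of $N$ or of the global topology. It prevents collisions under all locally square-integrable attacks on the observer layer (OL) and the control input layer (CIL). If the CIL attack stays below a prescribed envelope, which may grow arbitrarily fast, the error is asymptotically at most an explicit geometric quantity. Then, a degree argument shows that no collision-free controller whose trajectories depend continuously on the initial state has a smaller worst-case error, even without attacks. Finally, when every leader reaches every follower, the optimal distance to the leaders' convex hull is found in closed form. It tends to zero exactly when the lower limit of the hull's minimal width is at least $N-1$ times the safe distance. If nearby followers share a protected auxiliary variable, the envelope is unnecessary.
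\end{abstract}

\section{Introduction}
In containment control of multi-agent systems (MASs), a few leaders mark out a moving region and the followers have to gather in it. For vehicles, gathering competes with the need to keep a safe distance $d_s$ between any two followers. An adversary who injects false data can work against both goals. A designer therefore needs to know how much accuracy must be given up for safety, and how much more is lost to attacks.

Collision avoidance is commonly enforced by a quadratic program (QP) with control barrier function constraints \cite{WAE}. Wang, Rajabinezhad, Panagou and Zuo \cite{source} combined such a QP with adaptive compensation and posed the safety-aware and attack-resilient (SAAR) control problem. Their main theorem asserts collision avoidance and a uniformly ultimately bounded (UUB) containment error under attacks of at most exponential growth on the OL and the CIL. Their QP takes the corrupted input as data, so it acts after the attack. Its feasibility is presupposed, and the ultimate bound depends on the size of the QP correction, which is not quantified. Later work treats exponentially bounded attacks on vehicles with event-driven control \cite{event}, finite-time recovery of safety for a single nonlinear system under such attacks \cite{unified}, and containment under actuator attacks with undisclosed leader dynamics \cite{undisclosed}.

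It is also known that topology prevents continuous feedback from reaching a goal safely from every initial state \cite{KR}, \cite[Prop.~5]{GVF}, and that barrier-based QPs can deadlock \cite{deadlock}. These results do not say how large the unavoidable error is. To our knowledge, the optimal ultimate bound has not been determined even in the absence of attacks.

This paper determines it for fully actuated followers with unconstrained inputs and strictly safe initial states, and for bounded Lipschitz leaders. Remark~\ref{rem:ass} compares these assumptions with those of \cite{source}. We make three contributions.

\noindent$\bullet$ A distributed controller is designed that needs no safety QP. It avoids collisions under all locally square-integrable attacks, which enter after the control has been computed. Its containment error is at most $b(t)+o(1)$, where $b(t)$ is a geometric quantity that does not depend on the attacks. For this bound the OL attack is arbitrary, and the CIL attack obeys an envelope of any prescribed growth (Theorem~\ref{thm:upper}). A protected auxiliary variable removes the envelope and admits higher-order followers (Theorem~\ref{thm:high}).

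\noindent$\bullet$ Every collision-free controller whose trajectories depend continuously on the initial state has worst-case error at least $b(t)$ at every time (Theorem~\ref{thm:lower}). This includes centralized controllers that face no attack. Within this class, neither attacks nor distributed operation cost any ultimate accuracy.

\noindent$\bullet$ For the distance to the leaders' convex hull, $b(t)$ is computed in closed form and depends on the hull only through its minimal width $w(t)$ (Theorem~\ref{thm:formula}). If every leader reaches every follower, uniform convergence to the hull is possible in the above class if and only if $\liminf_{t\to\infty}w(t)\geqslant(N-1)d_s$.

The closest geometric result is due to Baryshnikov, Bubenik and Kahle \cite{BBK}. They showed that the configuration space of hard spheres in a box first changes its topology when a chain of spheres spans the shortest side. Lemma~\ref{lem:grad} builds on their observation that contact forces cancel within each cluster. The products of spheres used in Theorem~\ref{thm:lower} are standard cycles in configuration spaces \cite{Sinha}, and the dual classes were studied for hard disks in \cite{Alpert}. The first step in the proof of Theorem~\ref{thm:formula} is the averaging argument behind Bang's plank theorem \cite{Bang}. The repulsive potential is Khatib's \cite{Khatib}. The OL and the tracking layer use funnel and prescribed performance control \cite{IRS,LTS,KatR,BR}, and tracking a safe reference inside a funnel appears in \cite{KDF}. What is new is the exact optimal bound and its attainment under attack.

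\section{Preliminaries and Problem Formulation}
We write $\|\cdot\|$ for the Euclidean norm, $[s]_+=\max\{s,0\}$, $\mathbf 1$ for the all-ones vector in $\mathbb R^N$, $\Co$ for the convex hull, and $\haus$ for the Hausdorff distance. The projection onto a nonempty compact convex set $K$ is $\pr_K$. It is $1$-Lipschitz, and $\frac12\dist(x,K)^2$ is convex with gradient $x-\pr_Kx$. The minimal width of a compact convex set $Q$ is $\min_{\|v\|=1}\max_{a,a'\in Q}v^\top(a-a')$. Solutions are meant in the sense of Carath\'eodory, and differential relations hold almost everywhere.

The followers are indexed by $\mathscr F=\{1,\dots,N\}$, with $N\geqslant2$, and the leaders by a finite set $\mathscr L$. They communicate over a fixed digraph. The weight $a_{ij}\geqslant0$ is positive when follower $i$ hears follower $j$, and $g_{ir}\geqslant0$ is positive when it hears leader $r$. Let $\mathcal L$ be the Laplacian of $(a_{ij})$, let $\mathcal G_r=\diag(g_{ir})$, and put $H=\mathcal L+\sum_r\mathcal G_r$. The followers obey
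\begin{equation}\label{eq:plant}
\dot x_i=A_ix_i+B_i(u_i+\gamma_i^a),\qquad x_i\in\mathbb R^n,\quad i\in\mathscr F,
\end{equation}
where $u_i\in\mathbb R^{m_i}$ is the command and $\gamma_i^a$ is the CIL attack. The OL attack $\gamma_i^{ol}$ is added to the observer dynamics, as in \cite{source}. Leader $r$ has state $x_r(t)\in\mathbb R^n$. Symbols without a follower index denote stacked vectors.

\begin{assumption}\label{as:graph}
Every follower is reachable from some leader. In case (C) below, every follower is reachable from every leader.
\end{assumption}
\begin{assumption}\label{as:leader}
The leader trajectories are bounded and Lipschitz on $[0,\infty)$.
\end{assumption}
\begin{assumption}\label{as:rank}
Each $B_i$ has full row rank, and so has a right inverse $B_i^\dagger$.
\end{assumption}
\begin{assumption}\label{as:attack}
All attack signals are measurable and locally square integrable on $[0,\infty)$.
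\end{assumption}

\begin{remark}\label{rem:ass}
Assumption~\ref{as:leader} covers the marginally stable leaders $\dot x_r=Sx_r$ of \cite{source}, and Assumption~\ref{as:attack} covers its attacks. Assumption~\ref{as:rank} is stronger than the controllability assumed there, although it holds in the example of \cite{source}. It is also the exact condition for the equation $S=A_i+B_i\Pi_i$, used there, to be solvable for every $S$.

Controllability alone does not support the safety claim of \cite{source}. Take two followers with $A_i=S=\left[\begin{smallmatrix}-1&1\\0&-1\end{smallmatrix}\right]$, $B_i=[0\ \ 1]^\top$ and $x_1(0)-x_2(0)=[d_s\ \ 0]^\top$. All bounded inputs give $\|x_1-x_2\|^2=d_s^2(1-2t)+O(t^2)$, so the safe distance is violated.
\end{remark}

\begin{lemma}[{\cite[Ch.~6]{BP}}]\label{lem:M}
If every follower is reachable from some leader, then $H$ is a nonsingular M-matrix. Every nonsingular M-matrix $H$ has an entrywise nonnegative inverse, and $\Lambda H+H^\top\Lambda$ is positive definite for some positive diagonal matrix $\Lambda$.
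\end{lemma}

Put $p=(H^{-1}\otimes I_n)\sum_r(\mathcal G_r\mathbf 1)\otimes x_r$. Since $H\mathbf 1=\sum_r\mathcal G_r\mathbf 1$, each $p_i(t)$ is a fixed convex combination of the leader states. Let $Q(t)=\Co\{x_r(t):r\in\mathscr L\}$. We measure containment by
\[
E(t,x)=\dist(x,K(t)),\qquad K(t)=K_1(t)\times\dots\times K_N(t),
\]
in two cases.
\begin{itemize}
\item[(P)] $K_i=\{p_i\}$. Then $E=\|e_c\|$, where $e_c=x-p$ is the global containment error of \cite{source}.
\item[(C)] $K_i=Q$. Then $E^2=\sum_i\dist(x_i,Q)^2$, which vanishes exactly when all followers are in the hull.
\end{itemize}
In both cases $K(t)$ is uniformly bounded, and $\haus(K(t),K(s))\leqslant\nu|t-s|$ for some constant $\nu$. The initial time is $0$, and initial states lie in the strictly safe set
\[
\mathcal S=\{x\in\mathbb R^{nN}:\|x_i-x_j\|>d_s\text{ for all }i\ne j\},\qquad d_s>0.
\]

\begin{definition}\label{def:reg}
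Fix the leader trajectories and the attack signals. A controller is \emph{regular} if the follower state $x(t;x^0)$ issued from $x(0)=x^0$ is defined and jointly continuous for $(t,x^0)\in[0,\infty)\times\mathcal S$. It is \emph{safe} if all these trajectories satisfy $\|x_i-x_j\|\geqslant d_s$ for $i\ne j$.
\end{definition}

A regular controller may be centralized, dynamic, adaptive and time-varying. It suffices that the closed loop be locally Lipschitz and forward complete, with the controller state initialized continuously in $x^0$.

\begin{definition}\label{def:uub}
A number $\hat b$ is a \emph{uniform ultimate bound} if, for every compact $\mathcal X_0\subset\mathcal S$, there is $T$ such that $E(t,x(t;x^0))\leqslant\hat b$ for all $t\geqslant T$ and $x^0\in\mathcal X_0$.
\end{definition}

\begin{definition}[Optimal SAAR Control Problem]
Find the infimum of the uniform ultimate bounds of all regular safe controllers, and design a distributed safe controller that attains this infimum under attacks on both layers.
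\end{definition}

\section{Main Result of Optimal SAAR Controller Design}
We first define the optimal bound. For $d>0$, let $\mathcal Y_d$ be the set of $y\in\mathbb R^{nN}$ for which the graph joining $i$ and $j$ whenever $\|y_i-y_j\|\leqslant d$ is connected. The points $y_i$ may coincide. Define
\begin{equation}\label{eq:b}
b_d(K)=\max_{y\in\mathcal Y_d}\ \min_{c\in\mathbb R^n}\ \dist(y+\mathbf 1\otimes c,\,K),\qquad b(t)=b_{d_s}(K(t)).
\end{equation}
Thus $b(t)$ is the error of the worst connected cluster after its best translation.

The inner minimum is attained, is $1$-Lipschitz in $y$, and is translation invariant. We may therefore restrict to $y_1=0$. This leaves a compact set on which $\|y\|\leqslant N^{3/2}d$, so the maximum is attained too. The definition gives the first inequality below, and scaling $y$ by $d/(d+\sigma)$ gives the second:
\begin{equation}\label{eq:blip}
|b_d(K)-b_d(K')|\leqslant\haus(K,K'),\qquad b_{d+\sigma}(K)\leqslant b_d(K)+N^{3/2}\sigma\quad(\sigma>0).
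\end{equation}
In particular, $b(t)$ is $\nu$-Lipschitz and $\bar b=\sup_tb(t)$ is finite.

The controller does not need to know $b(t)$. The followers share $d_s$, a clock, and three design functions:
\begin{itemize}
\item a continuous function $\phi$, of class $C^1$ on $(0,\infty)$, with $\phi(0)=0$ and $\phi(t)\geqslant t^{1/3}$;
\item a positive nonincreasing $C^1$ function $\sigma$ with $\sigma(t)\to0$;
\item a continuous gain $k\geqslant1$ with $k(t)\to\infty$.
\end{itemize}
For $\phi\|\xi\|<1$ let $\kappa(\phi,\xi)=\xi/(1-\phi^2\|\xi\|^2)$. The OL is
\begin{equation}\label{eq:ol}
\dot\zeta_i=\kappa(\phi(t),\xi_i)+\gamma_i^{ol},\qquad
\xi_i=\sum_{j\in\mathscr F}a_{ij}(\zeta_j-\zeta_i)+\sum_{r\in\mathscr L}g_{ir}(x_r-\zeta_i).
\end{equation}
In case (P), set $\hat K_i=\{\zeta_i\}$. In case (C), run one copy $\zeta^r$ of \eqref{eq:ol} for each leader $r$, keeping only that leader in the second sum, and set $\hat K_i=\Co\{\zeta_i^r:r\in\mathscr L\}$. Each copy may suffer its own attack. Let $\hat K=\hat K_1\times\dots\times\hat K_N$.

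For $s>0$ let $\beta(s)=[1/s-1]_+^2$. Its derivative $\beta'(s)=-2[1-s]_+/s^3$ is locally Lipschitz, and $\beta\leqslant-\beta'$. The control input is
\begin{align}
u_i&=B_i^\dagger\big(k(t)F_i(t,x)-A_ix_i\big),\label{eq:u}\\
F_i(t,x)&=\pr_{\hat K_i(t)}x_i-x_i-\nabla_{x_i}R(t,x),\qquad
R(t,x)=\sum_{i<j}\beta\Big(\frac{\|x_i-x_j\|-d_s}{\sigma(t)}\Big).\label{eq:F}
\end{align}
Besides its own model, state and OL variables, follower $i$ uses only the relative states of the followers within distance $d_s+\sigma(t)$. As in \cite{source}, these measurements are exact.

\begin{lemma}\label{lem:funnel}
Let $H$ be any nonsingular M-matrix and let $I=[t_0,T)$ be a bounded interval. Let $\psi$ be absolutely continuous on $I$, with $\inf_I\psi>0$ and $\dot\psi\in L^2(I)$. Suppose that $\psi\|\xi_i\|<1$ on $I$ for every $i$, and that
\[
\dot\xi=-(H\otimes I_n)\mu+f,\qquad\mu_i=\kappa(\psi,\xi_i),\qquad f\in L^2(I).
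\]
Then $\sup_I\psi\|\xi_i\|<1$ for every $i$, $\mu$ is bounded, and $\dot\mu\in L^2(I)$.
\end{lemma}
\begin{proof}
Choose $\Lambda=\diag(\lambda_i)$ from Lemma~\ref{lem:M} and $\lambda>0$ with $\Lambda H+H^\top\Lambda\succeq2\lambda I$. Put $\Psi=-\frac12\sum_i\lambda_i\log(1-\psi^2\|\xi_i\|^2)$. The function $\psi$ is bounded above and away from zero, and $\psi\|\xi_i\|<1$. Hence, for some constants $c_1,c_2$,
\[
\dot\Psi=\sum_i\lambda_i\mu_i^\top\big(\psi^2\dot\xi_i+\psi\dot\psi\,\xi_i\big)
\leqslant-\lambda\psi^2\|\mu\|^2+c_1\|\mu\|\big(\|f\|+|\dot\psi|\big)
\leqslant c_2\big(\|f\|^2+\dot\psi^2\big).
\]
So $\Psi$ is bounded on $I$, which proves the first claim. Each pair $(\psi,\xi_i)$ then stays in a compact set on which $\kappa$ is smooth. Thus $\mu$ is bounded, $\dot\xi\in L^2(I)$, and $\dot\mu\in L^2(I)$.
\end{proof}

\begin{lemma}\label{lem:ol}
Under Assumptions~\ref{as:graph}, \ref{as:leader} and \ref{as:attack}, the OL has a unique solution on $[0,\infty)$ from every initial state. For $t>0$ it satisfies
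\[
\haus(\hat K(t),K(t))\leqslant\delta(t):=c_0t^{-1/3},
\]
where $c_0$ depends only on the weighted digraph.
\end{lemma}
\begin{proof}
In case (P) we have $\xi=-(H\otimes I_n)(\zeta-p)$, so
\[
\dot\xi=-(H\otimes I_n)\big(\mu+\gamma^{ol}-\dot p\big),\qquad\mu_i=\kappa(\phi,\xi_i).
\]
The domain $\{(t,\zeta):t\geqslant0,\ \phi(t)\|\xi_i\|<1\ \forall i\}$ is relatively open. It contains every initial point because $\phi(0)=0$. Hence there is a unique maximal solution, on some interval $[0,T)$. If $T<\infty$, Lemma~\ref{lem:funnel} on $[T/2,T)$ keeps its graph in a compact subset of the domain, which contradicts maximality. So $T=\infty$ and $\|\zeta-p\|\leqslant\|H^{-1}\|\sqrt N\,t^{-1/3}$.

In case (C), apply this argument to copy $r$, with $\mathcal L+\mathcal G_r$ in place of $H$ and $\mathbf 1\otimes x_r$ in place of $p$. Then use $\haus(\hat K_i,Q)\leqslant\max_r\|\zeta_i^r-x_r\|$.
\end{proof}

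Define $U=\frac12E^2$ and $V=U+R$, and let $\nabla$ denote the gradient in $x$. The potential $V$ need not be convex and may have many critical points. The next lemma shows that all approximate critical points nevertheless lie essentially below the level $b^2/2$.

\begin{lemma}\label{lem:grad}
Under Assumptions~\ref{as:graph} and \ref{as:leader}, there is $C>0$ such that, for all $t\geqslant0$ and $x\in\mathcal S$,
\begin{equation}\label{eq:grad}
V-\tfrac12b^2\leqslant C(1+E)\big(\|\nabla V\|+\sigma\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $t$ and $x$. Join $i$ and $j$ when $\|x_i-x_j\|<d_s+\sigma$, and call the connected components clusters. Only pairs in a common cluster contribute to $R$ and $\nabla R$. Translate each cluster so that one of its points is at the origin, and call the resulting configuration $v$. Then $v\in\mathcal Y_{d_s+\sigma}$ and $\|v\|\leqslant N^{3/2}(d_s+\sigma)$.

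By \eqref{eq:b} and \eqref{eq:blip}, some translate $y=v+\mathbf 1\otimes c$ satisfies $\dist(y,K)\leqslant b':=b+N^{3/2}\sigma$. The blocks of $x-y$ are constant on each cluster, so $\nabla R(x)^\top(x-y)=0$. Let $D$ bound the diameter of $K(t)$ for all $t$. Convexity of $U$ gives
\begin{equation}\label{eq:Ubound}
U(x)-\tfrac12b'^2\leqslant U(x)-U(y)\leqslant\nabla U(x)^\top(x-y)=\nabla V(x)^\top(x-y)\leqslant\|\nabla V\|\,(E+D+b').
\end{equation}

Within a cluster, $v_i-v_j=x_i-x_j$. With $s_{ij}=(\|x_i-x_j\|-d_s)/\sigma$, the inequality $\beta\leqslant-\beta'$ therefore yields
\[
-\nabla R(x)^\top v=-\frac1\sigma\sum_{i<j}\beta'(s_{ij})\|x_i-x_j\|\geqslant\frac{d_s}{\sigma}R.
\]
Since $\|\nabla U\|=E$, we have $\|\nabla R\|\leqslant\|\nabla V\|+E$. Hence
\begin{equation}\label{eq:Rbound}
R\leqslant\frac{\sigma}{d_s}N^{3/2}(d_s+\sigma)\big(\|\nabla V\|+E\big).
\end{equation}
Adding \eqref{eq:Ubound} and \eqref{eq:Rbound}, and using $b\leqslant\bar b$ and $\sigma\leqslant\sigma(0)$, proves \eqref{eq:grad}.
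\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:graph}--\ref{as:attack} hold, in case (P) or (C), and apply \eqref{eq:ol}--\eqref{eq:F} to \eqref{eq:plant}.
\begin{enumerate}
\item[(i)] For every $x(0)\in\mathcal S$ and every initial OL state, there is a unique solution on $[0,\infty)$, and $x(t)\in\mathcal S$ for all $t$. The controller is regular and safe.
\item[(ii)] Let $\bar\gamma$ be continuous, and suppose that
\begin{equation}\label{eq:env}
\|\gamma_i^a(t)\|\leqslant\bar\gamma(t)\ \text{ for all }i,t,\qquad\bar\gamma(t)/k(t)\to0.
\end{equation}
For every compact $\mathcal X_0\subset\mathcal S$ and every $\epsilon>0$, there is $T$ such that
\begin{equation}\label{eq:main}
E(t,x(t))\leqslant b(t)+\epsilon\qquad\text{for all }t\geqslant T\text{ and }x(0)\in\mathcal X_0.
\end{equation}
The same $T$ serves all CIL attacks bounded by $\bar\gamma$, all OL attacks and all initial OL states.
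\end{enumerate}
\end{theorem}
\begin{proof}
The OL does not depend on $x$, so Lemma~\ref{lem:ol} applies. The closed loop is
\begin{equation}\label{eq:cl}
\dot x=kF(t,x)+\omega=-k\nabla V+k\eta+\omega,\qquad\eta=\pr_{\hat K}x-\pr_Kx,\qquad\omega_i=B_i\gamma_i^a.
\end{equation}
Write $a=\pr_Kx$ and $\hat a=\pr_{\hat K}x$. Some $a'\in K$ is within $\delta$ of $\hat a$, and $(x-a)^\top(a'-a)\leqslant0$. Thus $(x-a)^\top\eta\leqslant\delta E$. Exchanging the two sets gives $-(x-\hat a)^\top\eta\leqslant\delta(E+\delta)$. The sum of these inequalities is
\begin{equation}\label{eq:eta}
\|\eta\|^2\leqslant\delta(2E+\delta).
\end{equation}
The same estimate, applied to $\hat K$ at two times, shows that $F$ is continuous in $t$. Since $F$ is locally Lipschitz in $x$, locally uniformly in $t$, \eqref{eq:cl} has a unique maximal solution in $\mathcal S$.

The function $V$ is locally Lipschitz in $(t,x)$, hence locally absolutely continuous along this solution. For fixed $x$, $R$ is nonincreasing in $t$ and $E$ is $\nu$-Lipschitz in $t$. Young's inequality and \eqref{eq:eta} give
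\begin{align}
\dot V&\leqslant\nu E+\nabla V^\top\dot x
\leqslant\nu E-\tfrac k2\|\nabla V\|^2+k\|\eta\|^2+\|\omega\|^2/k\notag\\
&\leqslant-\tfrac k2\|\nabla V\|^2+k\alpha\,(1+E),\qquad\alpha=\nu/k+2\delta+\delta^2+\|\omega\|^2/k^2.\label{eq:Vdot}
\end{align}
The function $k\alpha$ is integrable on every bounded interval, including near $0$, because $\delta^2=c_0^2t^{-2/3}$. Since $1+E\leqslant2+V$, Gr\"onwall's inequality yields
\begin{equation}\label{eq:gron}
2+V(t,x(t))\leqslant\big(2+V(0,x(0))\big)\exp\int_0^tk\alpha\,ds.
\end{equation}
On a bounded interval, the bound on $U$ keeps $x$ bounded, and the bound on $R$ keeps every gap $\|x_i-x_j\|-d_s$ away from zero. The solution stays in a compact subset of $\mathcal S$ on such an interval and is therefore global. Continuous dependence on $x(0)$ follows from the local Lipschitz property. This proves (i).

For (ii), condition \eqref{eq:env} gives $\alpha\leqslant\bar\alpha$, where $\bar\alpha$ is locally integrable, tends to zero, and is the same for all solutions under consideration. Put $W=V-\frac12b^2$ and $\epsilon_0=\epsilon^2/2$. Whenever $W\geqslant\epsilon_0$,
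\[
1\leqslant1+E\leqslant(1+E)^2\leqslant2+4V\leqslant C_\epsilon W,\qquad C_\epsilon=4+(2+2\bar b^2)/\epsilon_0.
\]
Lemma~\ref{lem:grad} then gives $W\leqslant C^2C_\epsilon(\|\nabla V\|+\sigma)^2$, and so $\|\nabla V\|^2\geqslant W/(2C^2C_\epsilon)-\sigma^2$. Substitute this in \eqref{eq:Vdot} and use $|b\dot b|\leqslant\nu\bar b$. Whenever $W\geqslant\epsilon_0$, we obtain
\[
\dot W\leqslant kW\Big[-\frac1{4C^2C_\epsilon}+C_\epsilon\Big(\frac{\sigma^2}2+\bar\alpha+\frac{\nu\bar b}k\Big)\Big].
\]
Let $\rho=1/(8C^2C_\epsilon)$. There is a time $t_1$, independent of the solution, after which the bracket is at most $-\rho$. Since $k\geqslant1$,
\[
W(t)\leqslant\max\big\{\epsilon_0,\ W(t_1)e^{-\rho(t-t_1)}\big\}\qquad(t\geqslant t_1).
\]
By \eqref{eq:gron}, $W(t_1)$ is bounded uniformly over these solutions. Thus $W\leqslant\epsilon_0$ after a common time $T$. Then $E^2\leqslant2V\leqslant b^2+\epsilon^2$, which implies \eqref{eq:main}.
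\end{proof}

The single choice $k(t)=e^{t^2}$ covers exponentially bounded attacks of every unknown rate, and hence the whole attack class of \cite{source}. Any other continuous envelope is covered by $k=(1+t)(1+\bar\gamma)$. We next show that $b(t)$ in \eqref{eq:main} cannot be lowered.

\begin{theorem}\label{thm:lower}
There is a compact set $\Sigma\subset\mathcal S$, depending only on $N$, $n$ and $d_s$, with the following property. For arbitrary follower dynamics and any fixed attack signals, including zero, every regular safe controller satisfies
\[
\max_{x^0\in\Sigma}E(t,x(t;x^0))\geqslant b(t)\qquad\text{for every }t\geqslant0.
\]
\end{theorem}
\begin{proof}
Let $\Gamma$ be a tree on $\mathscr F$, rooted at $1$, and let $\pi(i)$ be the parent of $i\geqslant2$. Let $\mathcal M=(\mathbb S^{n-1})^{N-1}$ be the set of tuples of unit vectors $\theta=(\theta_2,\dots,\theta_N)$. For a configuration of distinct points, define its edge directions by
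\[
\Theta_\Gamma(x)=\Big(\frac{x_i-x_{\pi(i)}}{\|x_i-x_{\pi(i)}\|}\Big)_{i\geqslant2}\in\mathcal M.
\]
Let $\chi_\Gamma(\theta)$ be the configuration with $x_1=0$ and $x_i=x_{\pi(i)}+2^id_s\theta_i$. The difference of two of its points is a signed sum of terms $2^id_s\theta_i$ with distinct indices. If $m$ is the largest of these indices, the difference has norm at least $(2^m-\sum_{i=2}^{m-1}2^i)d_s=4d_s$. Hence $\Sigma=\bigcup_\Gamma\chi_\Gamma(\mathcal M)$ is a compact subset of $\mathcal S$. Also, $\Theta_\Gamma\circ\chi_\Gamma$ is the identity.

We claim that every tuple of edge directions occurs at every time. By regularity and safety, the maps
\begin{equation}\label{eq:hom}
\theta\longmapsto\Theta_\Gamma\big(x(s;\chi_\Gamma(\theta))\big),\qquad0\leqslant s\leqslant t,
\end{equation}
form a homotopy that starts at the identity of $\mathcal M$. For $n\geqslant2$, $\mathcal M$ is a closed connected oriented manifold. Degree is a homotopy invariant and vanishes for maps that are not onto \cite[Ch.~5]{Hirsch}. The map at $s=t$ has degree one, so it is onto. For $n=1$, $\mathcal M$ is finite and the homotopy is constant. This proves the claim.

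It remains to find directions that force a large error. Fix $t$ and take a maximizer $y$ in \eqref{eq:b} with $d=d_s$, translated so that $c=0$ is optimal. Then $U(y)=\frac12b(t)^2$, and $q=\nabla U(y)$ satisfies $\sum_iq_i=0$. Choose a spanning tree $\Gamma$ with $\|y_i-y_{\pi(i)}\|\leqslant d_s$ for $i\geqslant2$. Let $f_i$ be the sum of the $q_j$ over the subtree rooted at $i$. Expanding each $x_j$ along its path from the root gives
\begin{equation}\label{eq:flow}
q^\top x=\sum_{i\geqslant2}f_i^\top(x_i-x_{\pi(i)})\qquad\text{for all }x\in\mathbb R^{nN}.
\end{equation}
Pick unit vectors $\theta_i$ with $f_i^\top\theta_i=\|f_i\|$. By the claim, some $x^0\in\Sigma$ leads to a state $x=x(t;x^0)$ with $\Theta_\Gamma(x)=\theta$. Safety gives $\|x_i-x_{\pi(i)}\|\geqslant d_s$, so \eqref{eq:flow} implies
\[
q^\top x\geqslant d_s\sum_{i\geqslant2}\|f_i\|\geqslant q^\top y.
\]
By convexity, $U(x)\geqslant U(y)+q^\top(x-y)\geqslant\frac12b(t)^2$.
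\end{proof}

\begin{remark}\label{rem:scope}
The lower bound does not rely on distant initial states. Freeze $K$ at time $0$ and let $\epsilon>0$. By the proof of Theorem~\ref{thm:upper}, the flow $\dot x=-k\nabla V$ deforms $\Sigma$ within $\mathcal S$ into a compact set on which $E(0,\cdot)\leqslant b(0)+\epsilon$. Running this deformation before the homotopy \eqref{eq:hom} proves the same lower bound for that set. The bound is, however, a worst case over initial states. Individual trajectories may do better, and controllers that are not regular, such as hybrid ones with jumps, are not covered.
\end{remark}

We now evaluate $b(t)$.

\begin{theorem}\label{thm:formula}
In case (C), let $w(t)$ be the minimal width of $Q(t)$. Then
\begin{equation}\label{eq:width}
b(t)^2=\frac14\sum_{i=1}^N\big[\,|N+1-2i|\,d_s-w(t)\big]_+^2.
\end{equation}
In case (P), let $\tilde p_i=p_i-\frac1N\sum_jp_j$ and $c_N=d_s\sqrt{N(N^2-1)/12}$. Then
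\begin{equation}\label{eq:point}
\sqrt{c_N^2+\|\tilde p(t)\|^2}\leqslant b(t)\leqslant c_N+\|\tilde p(t)\|.
\end{equation}
In particular, $b(t)=c_N$ when the points $p_i(t)$ coincide.
\end{theorem}
\begin{proof}
We omit $t$. We first show that any rooted tree drawn in $\mathbb R^n$ with total edge length $\ell\leqslant w$ has a translate whose vertices lie in $Q$. Assume $\ell>0$, since otherwise this is clear, and let $v_e$ be the nonzero edge vectors, oriented away from the root. The support function of $Q-Q$ is at least $w$ on unit vectors, so $Q-Q$ contains the ball of radius $w$ about the origin. Choose $a_e,a_e'\in Q$ with $a_e'-a_e=\ell v_e/\|v_e\|$. Place the root at the convex combination $\sum_e(\|v_e\|/\ell)a_e$. Any other vertex is obtained by replacing $a_e$ with $a'_e$ along its path from the root, so it also lies in $Q$.

Put $\varrho_m=\frac12[(m-1)d_s-w]_+$. The right side of \eqref{eq:width} is the sum of the squares of the $N$ numbers
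\begin{equation}\label{eq:list}
\varrho_N,\ \varrho_N,\ \varrho_{N-2},\ \varrho_{N-2},\ \dots,
\end{equation}
where the list ends with a single $\varrho_1=0$ if $N$ is odd. Consider a tree with $N$ vertices and edges of length at most $d_s$. We claim that, after a translation, the distances of its vertices to $Q$ are bounded by \eqref{eq:list} in some order. We use induction on $N$, the case $N=1$ being clear.

Suppose first that $N=2$, or that $N\geqslant3$ and $(N-3)d_s<w$. Then $\varrho_N<d_s$, and $2\varrho_N\leqslant d_s$ if $N=2$. Move each of two leaves inward by the fraction $\varrho_N/d_s$ of its edge. The shortened tree has length at most $(N-1)d_s-2\varrho_N\leqslant w$, so it can be translated into $Q$. After this translation, the two original leaves are within $\varrho_N$ of $Q$, and the other vertices are in $Q$.

Suppose next that $N\geqslant3$ and $(N-3)d_s\geqslant w$. Delete two leaves and apply the induction hypothesis to the remaining tree, which contains their neighbors. Each deleted leaf is then within $\varrho_{N-2}+d_s=\varrho_N$ of $Q$. This proves the claim. Since every $y\in\mathcal Y_{d_s}$ has such a spanning tree, the inequality $\leqslant$ in \eqref{eq:width} follows.

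For the reverse inequality, choose a unit vector $v$ and $s_0\in\mathbb R$ such that $|v^\top a-s_0|\leqslant w/2$ for all $a\in Q$. Take the straight chain $y_i=(i-\frac{N+1}2)d_sv$. For any $c$, with $s=v^\top c-s_0$,
\[
\sum_i\dist(y_i+c,Q)^2\geqslant\sum_i\Big[\big|(i-\tfrac{N+1}2)d_s+s\big|-\tfrac w2\Big]_+^2.
\]
The right side is convex and even in $s$, so it is smallest at $s=0$. This proves \eqref{eq:width}.

In case (P), the inner minimum in \eqref{eq:b} is $\|\tilde y-\tilde p\|$, where $\tilde y$ is $y$ with its centroid subtracted. Formula \eqref{eq:width} for a one-point set gives $\max_y\|\tilde y\|=c_N$. The triangle inequality yields the upper bound in \eqref{eq:point}. For the lower bound, take $y$ with $\|\tilde y\|=c_N$, and replace it by $-y$ if necessary so that $\tilde y^\top\tilde p\leqslant0$.
\end{proof}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:graph}--\ref{as:attack} and \eqref{eq:env} hold, and put $b^*=\limsup_{t\to\infty}b(t)$. Every number above $b^*$ is a uniform ultimate bound for \eqref{eq:ol}--\eqref{eq:F}. No number below $b^*$ is a uniform ultimate bound for any regular safe controller. In case (P), $b^*\geqslant c_N>0$. In case (C), a regular safe controller can make $E\to0$ uniformly on compact sets of initial states if and only if
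\[
\liminf_{t\to\infty}w(t)\geqslant(N-1)d_s.
\]
\end{corollary}
\begin{proof}
The first two claims follow from Theorems~\ref{thm:upper} and \ref{thm:lower}, and the third from \eqref{eq:point}. They show that uniform convergence is possible exactly when $b^*=0$. By \eqref{eq:width}, this means $[(N-1)d_s-w(t)]_+\to0$.
\end{proof}

Finally, we remove the envelope on the CIL attack. We also allow followers of any orders $\ell_i\geqslant1$:
\begin{equation}\label{eq:high}
x_i^{(\ell_i)}=\sum_{l=0}^{\ell_i-1}A_{il}x_i^{(l)}+B_i(u_i+\gamma_i^a).
\end{equation}
Follower $i$ measures $x_i,\dots,x_i^{(\ell_i-1)}$, and safety and containment refer to the positions $x_i\in\mathbb R^n$. The price is an auxiliary variable
\begin{equation}\label{eq:z}
\dot z_i=k(t)F_i(t,z),\qquad z_i(0)=x_i(0).
\end{equation}
We assume that $z_i$ is protected. That is, its dynamics are not attacked, as is the case for the adaptive gains in \cite{source}, and it is passed without corruption to each follower $j$ with $\|z_i-z_j\|<d_s+\sigma(t)$. Put
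\[
h_i=\min\Big\{\sigma(t),\ \min_{j\ne i}\|z_i-z_j\|-d_s\Big\},\qquad\psi_{i1}=3/h_i,\qquad\psi_{il}=\phi\quad(l\geqslant2).
\]
Starting from $\mu_{i0}=z_i$, define for $l=1,\dots,\ell_i$
\begin{equation}\label{eq:back}
\xi_{il}=\mu_{i,l-1}-x_i^{(l-1)},\qquad\mu_{il}=\kappa(\psi_{il},\xi_{il}),\qquad
u_i=B_i^\dagger\Big(\mu_{i\ell_i}-\sum_{j=0}^{\ell_i-1}A_{ij}x_i^{(j)}\Big).
\end{equation}

\begin{theorem}\label{thm:high}
Let Assumptions~\ref{as:graph}--\ref{as:attack} hold and let $z$ be protected. Apply \eqref{eq:ol}, \eqref{eq:z} and \eqref{eq:back} to \eqref{eq:high}. For every $x(0)\in\mathcal S$ and arbitrary initial derivatives, the solution is unique and global, and $x(t)\in\mathcal S$ for all $t$. The bound \eqref{eq:main} holds with a time $T$ that is independent of all OL and CIL attacks, whatever their growth. For fixed initial derivatives the controller is regular, and no regular safe controller has a uniform ultimate bound below $b^*$.
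\end{theorem}
\begin{proof}
Equation \eqref{eq:z} is \eqref{eq:cl} with $\omega=0$. By Theorem~\ref{thm:upper}, $z$ is global, stays in $\mathcal S$ and satisfies \eqref{eq:main}. On bounded intervals $z$ is Lipschitz, and $\psi_{i1}$ is Lipschitz and bounded away from zero.

Fix $i$. The law \eqref{eq:back} is defined on the relatively open set where $\psi_{il}\|\xi_{il}\|<1$ for all $l$. This set contains the initial point, because $\xi_{i1}(0)=0$ and $\phi(0)=0$. Let $[0,\tau)$ be the maximal interval of existence. With the convention $\xi_{i,\ell_i+1}=-B_i\gamma_i^a$,
\[
\dot\xi_{il}=-\mu_{il}+\dot\mu_{i,l-1}+\xi_{i,l+1},\qquad l=1,\dots,\ell_i.
\]
Suppose $\tau<\infty$ and let $I=[\tau/2,\tau)$. Each $\xi_{i,l+1}$ is in $L^2(I)$. For $l<\ell_i$ this follows from $\|\xi_{i,l+1}\|<1/\phi$, and for $l=\ell_i$ from Assumption~\ref{as:attack}. Also $\dot\mu_{i0}=\dot z_i\in L^2(I)$. Apply Lemma~\ref{lem:funnel} with $H=1$ for $l=1,\dots,\ell_i$ in turn. At each step, $\sup_I\psi_{il}\|\xi_{il}\|<1$, $\mu_{il}$ is bounded, and $\dot\mu_{il}\in L^2(I)$. The states $x_i^{(l-1)}=\mu_{i,l-1}-\xi_{il}$ are bounded as well. The graph of the solution thus stays in a compact subset of the domain, which is a contradiction.

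Therefore $\|x_i-z_i\|<h_i/3$ for all $t$. It follows that
\[
\|x_i-x_j\|-d_s>\tfrac13\big(\|z_i-z_j\|-d_s\big)>0,\qquad E(t,x)\leqslant E(t,z)+\tfrac13\sqrt N\,\sigma(t).
\]
These inequalities prove safety and \eqref{eq:main}. Regularity holds because the closed loop is locally Lipschitz in $z$ and in the follower states. The last claim follows from Theorem~\ref{thm:lower}.
\end{proof}

\section{Numerical Example}
We evaluate the optimal bound for the agents of \cite[Sec.~IV]{source}. The values come from Theorem~\ref{thm:formula}, and no simulation is involved. There, $n=3$, $N=4$, $d_s=0.3$, and all $B_i$ are invertible. The matrix $S$ is skew-symmetric, so the hull of the four leaders rotates rigidly and its width $w$ is constant. The attacks are exponential, so \eqref{eq:env} holds with $k(t)=e^{t^2}$.

In case (P), every regular safe controller has a uniform ultimate bound on $\|e_c\|$ of at least $c_4=0.3\sqrt5\approx0.671$, wherever the leaders are placed. In case (C), on any digraph in which every leader reaches every follower, \eqref{eq:width} gives
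\[
b^*=\sqrt{\tfrac12[0.9-w]_+^2+\tfrac12[0.3-w]_+^2},\qquad
\begin{array}{c|cccc}
w&0&0.3&0.6&\geqslant0.9\\\hline
b^*&0.671&0.424&0.212&0
\end{array}
\]
A regular tetrahedron of edge $a$ has minimal width $a/\sqrt2$. Four followers fit safely at its vertices as soon as $a>0.3$. Uniform convergence under regular safe control, however, is possible exactly when $a\geqslant0.9\sqrt2\approx1.273$. Having room for the followers is therefore not enough.

\section{Conclusion}
This paper has determined the optimal uniform ultimate bound of regular collision-free containment control for fully actuated followers and bounded Lipschitz leaders. A distributed controller attains it under arbitrary locally square-integrable OL attacks and under CIL attacks of any prescribed growth. With a protected auxiliary variable, no growth condition is needed. For the distance to the leaders' hull, the bound is the error of a straight chain of followers laid across the hull's narrowest direction. The designs use unbounded gains, exact measurements and unconstrained inputs. For general controllable followers with safety measured in the full state, the lower bound remains valid, but we have not determined the optimum.

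\end{document}
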